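\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Stabilization of BBM-KP]{Stabilization for the BBM-KP equations on $\R^2$: fixed versus moving damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the energy decay of the BBM-KP equations (I and II) on $\R^2$ with nonlinearity $u^pu_x$, $p=1,2,3$. We show that a damping $au$ with bounded $a\geq0$ never gives a decay rate that is uniform on bounded sets of the energy space. In particular, the exponential estimate stated by Gallego, Gonzalez Martinez and Mu\~noz Grajales fails for this damping. We then prove that estimate, for all finite-energy data, for the feedback $au-(au_x)_x$ with a coefficient that travels along the $x$-axis in the appropriate direction. The coefficient has to be bounded below only on vertical strips of a fixed, arbitrarily small width, separated by bounded gaps. For the original damping, bounded below outside a bounded set, we obtain two results. If $a$ is regular in $x$, small data with $s>7/4$ derivatives in $x$ have energy $O(t^{1-s})$, and this rate is optimal. If $p=1$ or $p=3$, every finite-energy solution tends to zero in $L^2$.
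\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
This paper concerns the stabilization of the Benjamin-Bona-Mahony Kadomtsev-Petviashvili (BBM-KP) equations
\begin{equation}\label{model}
u_t+u_x+u^pu_x-u_{xxt}+\gamma\partial_x^{-1}u_{yy}=0,
\end{equation}
which describe long waves travelling along the $x$-axis with a slow transverse modulation. The sign $\gamma=-1$ gives BBM-KP-I and $\gamma=1$ gives BBM-KP-II. Throughout, $\gamma=\pm1$ and $p\in\{1,2,3\}$.

Bona, Liu and Tom \cite{BLT} studied the Cauchy problem and the solitary waves. Saut and Tzvetkov \cite{ST} proved that the quadratic equation is globally well posed in the energy space, and Mammeri \cite{Mam} proved a unique continuation property for compactly supported solutions. The only work we know on the stabilization of \eqref{model} is that of Gallego, Gonzalez Martinez and Mu\~noz Grajales \cite{GGM}, which is our starting point.

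More is known for the BBM equation. Its short waves hardly move, which obstructs control from a fixed region; see Micu \cite{Mic} and, for linear equations in several dimensions, Chaves-Silva and Souza \cite{CS}. On the circle, Rosier and Zhang \cite{RZ} overcame this with a moving control and obtained semiglobal exponential stabilization. For a fixed damping on the circle, Capistrano-Filho, Gonzalez Martinez and Nascimento \cite{CGN} recently proved convergence in $H^s$, $s<1$, without a rate. They also note that the damped linear semigroup has norm one at all times.

\subsection{Setting of the Problem}
Consider
\begin{equation}\label{eq}
\begin{cases}
u_t+u_x+u^pu_x-u_{xxt}+\gamma\partial_x^{-1}u_{yy}+\cB u=0,&(x,y)\in\R^2,\ t>0,\\
u(x,y,0)=u_0(x,y),
\end{cases}
\end{equation}
where $u$ is real, $\cB u=b_0u-(b_1u_x)_x$, and $b_0,b_1$ are bounded nonnegative measurable functions of $(x,y,t)$. The energy $E(t)=\frac12\int_{\R^2}(u^2+u_x^2)$ satisfies
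\begin{equation}\label{energy}
E(t)+\int_0^t\!\!\int_{\R^2}(b_0u^2+b_1u_x^2)=E(0).
\end{equation}
Given $0\leq a\in L^\infty(\R^2)$ and $c\in\R$, we compare a fixed and a moving feedback:
\begin{align}
&b_0=a(x,y),\quad b_1=0,\tag{F}\label{F}\\
&b_0=b_1=a(x-ct,y).\tag{M}\label{M}
\end{align}
We use two geometric assumptions, in which $\lambda_0>0$.
\begin{itemize}
\item[(H1)] There are $\ell,d>0$ and points $x_k\in[kd,(k+1)d)$, $k\in\mathbb Z$, such that $a\geq\lambda_0$ a.e.\ on $G_{2\ell}$, where $G_r=\bigcup_k(x_k-r,x_k+r)\times\R$.
\item[(H2)] $a\geq\lambda_0$ a.e.\ outside a bounded set.
\end{itemize}
Assumption (H2) implies (H1). Assumption (H1) also holds if $a\geq\lambda_0$ outside a vertical strip of any width, or on a periodic family of thin vertical strips.

Theorem 1.1 of \cite{GGM} states that $E(t)\leq\alpha(E(0))e^{-\nu t}$ for the feedback \eqref{F} when $p=1$, the data are regular, and $a\geq\lambda_0$ outside a rectangle of height less than $\pi$. The hypothesis there also asks for $a\in H^s(\R^2)$, which is incompatible with this lower bound, so we read it with $a\in L^\infty(\R^2)$. We shall see that the estimate is false for every such $a$. The reason is visible for $a=1$, where a linear wave of frequency $\xi$ in $x$ is damped only by the factor $e^{-t/(1+\xi^2)}$. In the compactness argument of \cite{GGM}, the limit of the normalized sequence need not have norm one. Two questions therefore remain:
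\begin{center}
\emph{Which localized feedback stabilizes \eqref{model} exponentially?\\ What is the true decay rate under \eqref{F}?}
\end{center}

\subsection{Preliminaries and notations}
Let $\Lambda=(1-\partial_x^2)^{1/2}$. The space $H^s_x$ has norm $\|f\|_s=\|\Lambda^sf\|_{L^2(\R^2)}$ and inner product $\langle\cdot,\cdot\rangle_s$. We write $\|f\|=\|f\|_0$, and note that $E=\frac12\|u\|_1^2$. The space $X^s$ has norm
\[
\|f\|_{X^s}^2=\|f\|_{H^s(\R^2)}^2+\|\partial_x^{-1}f_y\|_{H^{s-1}(\R^2)}^2 .
\]
For $s\geq2$ it is the class of data used in \cite{GGM}. We denote by $\mathcal S_0$ the set of real functions whose Fourier transform is smooth and compactly supported in $\{\xi\neq0\}$. It is contained in every $X^s$.

The undamped linear group is $K_t=e^{-it\Omega(D)}$, where
\begin{equation}\label{Omega}
\Omega(\xi,\eta)=\frac{\xi^2+\gamma\eta^2}{\xi(1+\xi^2)},\qquad
\partial_\xi\Omega=\frac{1-\xi^2}{(1+\xi^2)^2}-\gamma\eta^2\frac{1+3\xi^2}{\xi^2(1+\xi^2)^2}.
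\end{equation}
It is unitary on each $H^s_x$. Set
\[
\cN(u)=\frac{\Lambda^{-2}\partial_x(u^{p+1})}{p+1},\qquad
\cX_T=C([0,T];H^1_x)\cap L^{36/7}(0,T;L^9(\R^2)).
\]
A solution of \eqref{eq} is a function that belongs to every $\cX_T$ and satisfies
\begin{equation}\label{duhamel}
u(t)=K_tu_0-\int_0^tK_{t-t'}\big(\Lambda^{-2}\cB u+\cN(u)\big)(t')\,dt'.
\end{equation}
By Theorem \ref{gwp} there is exactly one for each $u_0\in H^1_x$. A solution of the differential equation that is continuous with values in $X^s$, $s>3/2$, belongs to $\cX_T$ and is therefore this one.

Fix an even Schwartz function $\phi$ on $\R$ whose Fourier transform is real, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For dyadic $N\geq1$, let $P_{\leq N}$ be the convolution in $x$ with $N\phi(Nx)$. Put $P_{>N}=1-P_{\leq N}$, $P_1=P_{\leq1}$, and $P_N=P_{\leq N}-P_{\leq N/2}$ for $N\geq2$. Constants may always depend on $p$ and on the feedback.

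\subsection{Main Results}
\begin{definition}
System \eqref{eq} is \emph{globally uniformly exponentially stable} if there is $\nu>0$ such that, for each $R>0$ and some $C_R>0$,
\begin{equation}\label{expo}
E(t)\leq C_Re^{-\nu t}E(0)\qquad\text{for all }t\geq0\text{ and }\|u_0\|_1\leq R.
\end{equation}
\end{definition}

Our first result excludes this property, and the estimate of \cite{GGM}, for every damping of order zero.

\begin{theorem}[Lack of Uniform Decay]\label{thA}
Let $b_1=0$ and let $b_0\geq0$ be bounded. For all $R,T>0$ and $s>1$,
\begin{align}
\sup\{E(T)/E(0):\ u_0\in\mathcal S_0,\ \|u_0\|_1=R\}&=1,\label{A1}\\
\sup\{E(T):\ u_0\in\mathcal S_0,\ \|u_0\|_{X^s}\leq R\}&\geq c_sR^2(1+T)^{1-s},\label{A2}
\end{align}
where $c_s>0$ depends only on $s$ and $\|b_0\|_{L^\infty}$.
\end{theorem}

The main theorem recovers exponential decay with the feedback \eqref{M}.

\begin{theorem}[Global Uniform Stabilization]\label{thB}
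Let $p\in\{1,2,3\}$, $\gamma=\pm1$, and consider \eqref{eq} with the feedback \eqref{M}.
\begin{enumerate}
\item[(i)] If $c\gamma>0$ and $a$ satisfies {\rm(H1)}, the system is globally uniformly exponentially stable.
\item[(ii)] If $c\gamma\leq0$ and $a$ vanishes on a nonempty open set, then for all $R,T>0$ the supremum of $E(T)/E(0)$ over $0<\|u_0\|_1\leq R$ equals $1$.
\end{enumerate}
\end{theorem}

Thus, when $a$ vanishes on an open set, both changes made to \eqref{F} are needed, and the direction of motion is forced. Part (i) covers data in the energy space, the power $p=2$, and undamped vertical strips. All three are raised as open problems, for \eqref{F}, in \cite[Section 5]{GGM}.

The last theorem describes what holds for the original feedback.

\begin{theorem}[Decay under Fixed Damping]\label{thC}
Consider \eqref{eq} with the feedback \eqref{F}.
\begin{enumerate}
\item[(i)] Assume {\rm(H2)}, or assume {\rm(H1)} and $\gamma=1$. Let $7/4<s_0\leq s\leq m+1$, where $m$ is an integer and $\partial_x^ka\in L^\infty$ for $k\leq m$. There are $\delta,C>0$ such that, if $u_0\in H^s_x$ and $\|u_0\|_{s_0}\leq\delta$, then
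\[
E(t)\leq C(1+t)^{1-s}\|u_0\|_s^2,\qquad t\geq0 .
\]
\item[(ii)] Under the assumptions of {\rm(i)}, for every positive function $\rho(t)\to0$ there are arbitrarily small $u_0\in X^s$ with $\limsup_{t\to\infty}t^{s-1}E(t)/\rho(t)=\infty$.
\item[(iii)] Assume {\rm(H2)} and $p\in\{1,3\}$. If $\|u_0\|_1\leq R$, then $\|u(t)\|_r\to0$ for all $r<1$, and
\[
\frac1T\int_0^T\|u(t)\|^2dt\leq C_RT^{-1/(p+1)},\qquad T\geq1 .
\]
If in addition $a$ and $s$ are as in {\rm(i)} and $\liminf_{t\to\infty}\|u(t)\|_s<\infty$, then $E(t)=O(t^{1-s})$.
\end{enumerate}
\end{theorem}

We do not prove that $E(t)\to0$ for all large data under \eqref{F}; see Section \ref{comments}.

The idea of moving the damping is due to Rosier and Zhang \cite{RZ}. Here the domain is unbounded and the energy gives no regularity in $y$, so we replace the compactness-uniqueness method by a quantitative argument. We show that a solution which dissipates little is close to a function that is analytic under translations in $x$, and we then propagate smallness from the damped strips. The splitting into low and high frequencies behind this step comes from Hale and Raugel \cite{HR}; Joly and Laurent \cite{JL} applied it to stabilization through analyticity in time. Our linear estimates use Kovrijkine's uncertainty principle \cite{Kov}, as Green \cite{Gre} did for damped fractional waves; see also \cite{WZ} for the linear KdV equation with rough damping.

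\subsection{Paper's outline}
Section \ref{wp} contains the well-posedness theory, the linear estimates and two quantitative unique continuation results. Theorem \ref{thB}(i) is proved in Section \ref{stab}, and Theorem \ref{thC}(i) and (iii) in Section \ref{fixed}. All the lower bounds are proved in Section \ref{lower}. Section \ref{comments} collects comments and open problems.

\section{Global Well-posedness and Unique Continuation Property}\label{wp}

\subsection{Global Well-posedness}
Call $(q,r)$ admissible if $2\leq r\leq\infty$ and $2/q+1/r=1/2$.

\begin{lemma}\label{strich}
Let $z(t)=K_{t-t_0}f+\int_{t_0}^tK_{t-t'}F(t')\,dt'$ on an interval $I\ni t_0$. For admissible $(q,r)$, with $C$ independent of $I$ and $N$,
\[
\|P_Nz\|_{L^q(I;L^r)}\leq CN^{5/q}\big(\|P_Nf\|+\|P_NF\|_{L^1(I;L^2)}\big).
\]
\end{lemma}

\begin{proof}
The case $r=2$ is unitarity, so let $r>2$. In the kernel of $K_tP_{\leq2N}^2$, the integral in $\eta$ is a Fresnel integral of modulus $C(|\xi|(1+\xi^2)/|t|)^{1/2}$. Integrating over $|\xi|\leq4N$ bounds the kernel by $CN^{5/2}|t|^{-1/2}$. By interpolation, the operator maps $L^{r'}$ to $L^r$ with norm at most $CN^{10/q}|t|^{-2/q}$. Since $4\leq q<\infty$, the Hardy-Littlewood-Sobolev inequality and the $TT^*$ argument give $\|K_tP_{\leq2N}f\|_{L^qL^r}\leq CN^{5/q}\|f\|$. Apply this to $P_Nf$, and use Minkowski's inequality for the integral term.
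\end{proof}

\begin{theorem}\label{gwp}
For each real $u_0\in H^1_x$, problem \eqref{eq} has a unique global solution. It satisfies \eqref{energy}, it depends continuously on $u_0$ in each $\cX_T$, and
\begin{equation}\label{Xbound}
\|u\|_{\cX_T}\leq C(R,T)\|u_0\|_1\qquad\text{if }\|u_0\|_1\leq R.
\end{equation}
\end{theorem}

\begin{proof}
For $(q,r)=(36/7,9)$ we have $5/q<1$. Summing Lemma \ref{strich} over $N$ therefore gives $\|z\|_{\cX_T}\leq C(\|f\|_1+\|F\|_{L^1(0,T;H^1_x)})$. By H\"older's inequality, the norm of $\cX_T$ controls every admissible norm with $r\leq9$. Taking $r=2p+2$ and $q=4(p+1)/p$, we get
\begin{equation}\label{nl}
\begin{aligned}
\|\cN(u)-\cN(v)\|_{L^1(0,T;H^1_x)}&\leq\|u^{p+1}-v^{p+1}\|_{L^1(0,T;L^2)}\\
&\leq CT^{1-p/4}\big(\|u\|_{\cX_T}+\|v\|_{\cX_T}\big)^p\|u-v\|_{\cX_T}.
\end{aligned}
\end{equation}
Also, $\Lambda^{-2}\cB$ is bounded on $H^1_x$ uniformly in time. Hence the right side of \eqref{duhamel} is a contraction on a ball of radius $C\|u_0\|_1$ in $\cX_T$, for some $T=T(R)>0$. The same estimates on short intervals give uniqueness and continuous dependence.

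The function $K_{-t}u(t)$ is absolutely continuous in $H^1_x$, so for a.e.\ $t$
\[
E'(t)=-\int_{\R^2}(b_0u^2+b_1u_x^2)+\frac1{p+1}\int_{\R^2}u^{p+1}u_x .
\]
The last integrand is in $L^1(\R^2)$, and $u(\cdot,y,t)\in H^1(\R)$ for a.e.\ $y$. The integral therefore vanishes by Fubini's theorem. This proves \eqref{energy}. The local construction can now be repeated with a fixed time step, which gives global existence and \eqref{Xbound}.
\end{proof}

\subsection{The damped linear equation}\label{linear}
In case \eqref{M} we pass to the moving frame by replacing $u$ with $u(x+ct,y,t)$, and we stay in this frame until the end of Section \ref{stab}. The coefficient becomes $a(x,y)$ and $\Omega$ becomes $\Omega_c=\Omega-c\xi$. The energy and the estimates above are unchanged.

We treat two situations together:
\begin{itemize}
\item $j=1$: the feedback \eqref{M}, with $c\gamma>0$ and (H1);
\item $j=0$: the feedback \eqref{F}, with $c=0$, and either (H2), or (H1) and $\gamma=1$.
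\end{itemize}
In both, $\cB f=af-j(af_x)_x$. For complex $f\in H^1_x$ put
\[
\fq(f)=\langle\Lambda^{-2}\cB f,f\rangle_1=\int_{\R^2}a\,(|f|^2+j|f_x|^2),\quad\text{so that}\quad\|\cB f\|_{-j}\leq C\fq(f)^{1/2}.
\]
Let $S(t)$ be the contraction semigroup on $H^1_x$ generated by $-i\Omega_c(D)-\Lambda^{-2}\cB$.

We use the following form of \cite[Theorem 2]{Kov}. \emph{Let $G\subset\R$ be measurable, and suppose that $\inf_x|G\cap(x,x+d_0)|>0$ for some $d_0$. For all $n$ and $b$ there is $C$ such that $\|g\|_{L^2(\R)}\leq C\|g\|_{L^2(G)}$ whenever $g\in L^2(\R)$ and $\widehat g$ is supported in a union of $n$ intervals of length $b$.} The constant does not depend on the position of the intervals.

\begin{lemma}\label{hautus}
Let $\sigma=(1+\xi^2)(\tau+\Omega_c)$. In both situations there is $C$ such that
\[
\|f\|_j\leq C\big(\|\sigma(D)f\|_{-j}+\fq(f)^{1/2}\big)\qquad\text{for all }\tau\in\R,\ f\in H^1_x .
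\]
\end{lemma}

\begin{proof}
Suppose that (H1) holds, and that each section $\{\xi:(\xi,\eta)\in\Sigma\}$ of a set $\Sigma$ is covered by a fixed number of intervals of fixed length. Take the Fourier transform of $1_\Sigma(D)f$ in $y$, apply Kovrijkine's theorem for each $\eta$, and integrate in $\eta$. With the triangle inequality this gives
\begin{equation}\label{LS}
\|f\|\leq C\big(\|1_{\R^2\setminus\Sigma}(D)f\|+\|f\|_{L^2(G_{2\ell})}\big).
\end{equation}

\emph{Case $j=1$.} By \eqref{Omega}, $-\gamma\partial_\xi\Omega_c\geq|c|-\xi^{-2}\geq|c|/2$ when $\xi^2\geq2/|c|$. So each section of $\Sigma=\{|\tau+\Omega_c|\leq1\}$ is covered by $\{\xi^2\leq2/|c|\}$ and two intervals of length $4/|c|$. Apply \eqref{LS} to $f$ and to $f_x$.

\emph{Case $j=0$.} Let $\Sigma=\{|\sigma|\leq\eps\}$, where $0<\eps\leq1/15$. By \eqref{Omega},
\[
\partial_\xi\sigma=\frac{2\xi\sigma}{1+\xi^2}+\frac{1-\xi^2}{1+\xi^2}-\gamma\frac{\eta^2}{\xi^2}\,\frac{1+3\xi^2}{1+\xi^2}.
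\]
Define $\Sigma_1=\Sigma\cap\{|\xi|\geq2\}$ if $\gamma=1$, and $\Sigma_1=\Sigma\cap\{|\xi|\geq\max(2,3|\eta|)\}$ if $\gamma=-1$. On $\Sigma_1$ we have $\partial_\xi\sigma\leq\eps-\frac35+\frac13\leq-\frac15$. Since $\xi\sigma=\tau\xi^3+\xi^2+\tau\xi+\gamma\eta^2$, the equation $|\sigma|=\eps$ has at most six solutions $\xi$ for each $\eta$. Each section of $\Sigma_1$ thus consists of at most eight intervals, of length at most $10\eps$. If $\gamma=1$, we add the interval $[-2,2]$ and conclude by \eqref{LS}.

Let $\gamma=-1$, and choose a square $\omega=[-B,B]^2$ outside which $a\geq\lambda_0$. Put $\Sigma_2=\Sigma\setminus\Sigma_1$. For each $\xi\ne0$, the set $\{\eta:(\xi,\eta)\in\Sigma_2\}$ has measure at most $C\eps^{1/2}$. Indeed, if $|\xi|<2$ then $\eta^2$ lies in an interval of length $4\eps$. If $|\xi|\geq2$ then $|\eta|>|\xi|/3$, and $|\partial_\eta\sigma|\geq2/3$ on these two half-lines. For $f_i=1_{\Sigma_i}(D)f$, the Cauchy-Schwarz inequality and Plancherel's theorem give
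\[
\sup_x\|f_1(x,\cdot)\|_{L^2(\R)}+\sup_y\|f_2(\cdot,y)\|_{L^2(\R)}\leq C\eps^{1/4}\|f\|.
\]
Hence $\|f\|_{L^2(\omega)}\leq\eps^{-1}\|\sigma(D)f\|+CB^{1/2}\eps^{1/4}\|f\|$. Fix $\eps$ small, and use $\lambda_0\|f\|^2_{L^2(\R^2\setminus\omega)}\leq\fq(f)$.
\end{proof}

\begin{proposition}\label{lin}
In both situations, $z(t)=S(t)f+\int_0^tS(t-t')\Lambda^{-2}F(t')\,dt'$ satisfies
\[
\|z\|_{L^\infty(0,\infty;H^1_x)}+\|z\|_{L^2(0,\infty;H^j_x)}\leq C\big(\|f\|_1+\|F\|_{L^2(0,\infty;H^{-j}_x)}\big).
\]
If $j=1$, there are $C,\mu>0$ such that $\|S(t)f\|_1\leq Ce^{-2\mu t}\|f\|_1$.
\end{proposition}

\begin{proof}
First let $f=0$. We may assume that $F$ vanishes for large $t$. The Laplace transforms $Z,\widetilde F$ of $z,F$ at the point $\eps+i\tau$, $\eps>0$, satisfy
\[
(\eps\Lambda^2+i\sigma(D))Z=\widetilde F-\cB Z .
\]
Pairing with $Z$ and taking real parts gives $\fq(Z)\leq\|\widetilde F\|_{-j}\|Z\|_j$. Since $|\sigma|\leq|\eps(1+\xi^2)+i\sigma|$, we also have $\|\sigma(D)Z\|_{-j}\leq\|\widetilde F\|_{-j}+C\fq(Z)^{1/2}$. Lemma \ref{hautus} then yields $\|Z\|_j\leq C\|\widetilde F\|_{-j}$, uniformly in $\eps$ and $\tau$. By Plancherel's theorem and the limit $\eps\to0$, $\|z\|_{L^2H^j_x}\leq C\|F\|_{L^2H^{-j}_x}$. The energy inequality gives
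\begin{equation}\label{zT}
\|z(T)\|_1^2\leq2\|F\|_{L^2H^{-j}_x}\|z\|_{L^2H^j_x}\leq C\|F\|^2_{L^2H^{-j}_x}.
\end{equation}

For the term $S(t)f$ we use duality, as in Kato's theory of smooth operators \cite{Kat}. The adjoint semigroup is obtained by changing $\Omega_c$ into $-\Omega_c$, which does not affect Lemma \ref{hautus}. So \eqref{zT} also holds for $S(t)^*$, and
\begin{align*}
\Big|\int_0^T\langle F(t),S(T-t)f\rangle_0\,dt\Big|
&=\Big|\Big\langle\int_0^TS(T-t)^*\Lambda^{-2}F(t)\,dt,\,f\Big\rangle_1\Big|\\
&\leq C\|F\|_{L^2H^{-j}_x}\|f\|_1 .
\end{align*}
Thus $\|S(\cdot)f\|_{L^2(0,\infty;H^j_x)}\leq C\|f\|_1$. If $j=1$, this implies $T\|S(T)f\|_1^2\leq C\|f\|_1^2$, because $\|S(t)f\|_1$ is nonincreasing. Taking $T$ large and iterating gives exponential decay.
\end{proof}

\subsection{Unique Continuation Property}
The next result is the main step towards Theorem \ref{thB}(i). It says that a solution which loses little energy over a long time must be small.

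\begin{proposition}\label{ucp}
Consider \eqref{M} with $c\gamma>0$ and {\rm(H1)}. For every $R>0$ there are $C,\kappa>0$ such that, for $\|u_0\|_1\leq R$ and all integers $L\geq1$,
\[
\|u(L)\|_1\leq C\big(e^{-L}+E(0)-E(L)\big)^\kappa .
\]
\end{proposition}

\begin{proof}
Let $\widetilde\cB$ and $\widetilde S(t)$ be the feedback and the semigroup associated with the coefficient $1_{G_\ell}$, which also satisfies (H1). Choose $\mu>0$ so that the decay in Proposition \ref{lin} holds for both $S$ and $\widetilde S$. Put
\[
\Delta=E(0)-E(L),\qquad m_n=e^{-\mu n}+\Delta^{1/2},\qquad |z|_n=\|z\|_{L^{p+1}(n,n+1;L^{2p+2})}.
\]
Then $m_n\leq1+R$, and $m_i\leq e^{\mu(n-i)}m_n$ for $i\leq n$. Let $\cY$ be the complex Banach space of functions on $\R^2\times(0,L)$ with norm $\max_{0\leq n<L}|z|_n$. By \eqref{energy} and \eqref{Xbound}, $\|u\|_\cY\leq C(R)$. No constant below depends on $L$ or $n$.

\emph{Step 1: a gain at high frequencies.} If $z=\widetilde S(t)f+\int_0^t\widetilde S(t-t')F(t')\,dt'$, then
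\begin{equation}\label{gain}
|P_{>N}z|_n\leq CN^{-1/16}\Big(e^{-2\mu n}\|f\|_1+\sum_{i\leq n}e^{-2\mu(n-i)}\|F\|_{L^1(i,i+1;H^1_x)}\Big),
\end{equation}
with $C$ independent of $N$ and $R$. Indeed, the bracket controls $\sup_{[n,n+1]}\|z\|_1$. Apply Lemma \ref{strich} on $[n,n+1]$ with source $F-\Lambda^{-2}\widetilde\cB z$ and $r=2p+2$. For this $r$ we have $q\geq p+1$ and $5/q\leq15/16$, so summing over the frequencies above $N$ gives \eqref{gain}.

\emph{Step 2: an analytic family.} For $h\in\mathbb C$, let $v(h)$ be the convolution of $u$ in $x$ with $N\phi(N(x+h))$. This is an entire function of $h$ with values in $\cY$. For real $h$ it equals $P_{\leq N}u_h$, where $u_h(x,y,t)=u(x+h,y,t)$. Since $\sup_{|\theta|\leq1}\|\phi(\cdot+i\theta)\|_{L^1}<\infty$, there is $M=M(R)\geq\|u\|_\cY$, independent of $N$, such that
\[
\|v(h)\|_\cY\leq M\qquad\text{on }\Pi=\{|\operatorname{Im}h|<1/N\}.
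\]
Define $\Gamma(z)=-P_{>N}\int_0^t\widetilde S(t-t')\cN(z(t'))\,dt'$. By \eqref{gain} and H\"older's inequality, for $z,z'$ in the ball of radius $2M$ of $\cY$,
\begin{equation}\label{Gamma}
|\Gamma(z)-\Gamma(z')|_n\leq\eps\sum_{i\leq n}e^{-2\mu(n-i)}|z-z'|_i,\qquad\eps=CM^pN^{-1/16}.
\end{equation}
Fix $N=N(R)$ so that $\eps\sum_{i\geq0}e^{-\mu i}\leq1/2$. From now on constants may depend on $R$. For $h\in\Pi$, the map $z\mapsto v(h)+\Gamma(z)$ is a contraction of that ball with constant $1/2$. Call its fixed point $U(h)$. Since $\Gamma$ is a continuous polynomial on $\cY$, the Picard iterates are holomorphic in $h$. They converge uniformly, so $U:\Pi\to\cY$ is holomorphic and bounded by $2M$.

\emph{Step 3: comparison with the translates of $u$.} Let $h\in[-\ell,\ell]$. Then
\[
u_h(t)=\widetilde S(t)u_h(0)+\int_0^t\widetilde S(t-t')\big(e_h-\cN(u_h)\big)(t')\,dt',
\]
where $e_h=\Lambda^{-2}\big(\widetilde\cB u_h-(\cB u)_h\big)$. The translate of $G_\ell$ by $h$ lies in $G_{2\ell}$. Hence $\|e_h\|_1\leq C\fq(u)^{1/2}$, and \eqref{energy} gives $\|e_h\|_{L^2(0,L;H^1_x)}\leq C\Delta^{1/2}$. Applying $P_{>N}$ and using \eqref{gain}, we find
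\[
u_h=v(h)+\Gamma(u_h)+r_h,\qquad|r_h|_n\leq Cm_n .
\]
Subtract the equation for $U(h)$, and let $\Theta=\max_{n<L}|u_h-U(h)|_n/m_n$. By \eqref{Gamma} and $m_i\leq e^{\mu(n-i)}m_n$, we have $\Theta\leq\Theta/2+C$. Therefore
\begin{equation}\label{close}
|u_h-U(h)|_n\leq Cm_n\qquad(-\ell\leq h\leq\ell,\ 0\leq n<L).
\end{equation}

\emph{Step 4: propagation of smallness.} Fix $n<L$ and set $\beta(r)=|1_{G_r}u|_n$. On $(n,n+1)$ the function $u$ is bounded in $L^{p+1}L^9$, and
\[
\|1_{G_{2\ell}}u\|_{L^{p+1}(n,n+1;L^2)}^{p+1}\leq R^{p-1}\Delta/\lambda_0 .
\]
Since $2p+2<9$, H\"older's inequality gives $\beta(2\ell)\leq Cm_n^{\kappa_0}$ for some $\kappa_0>0$.

We apply the two-constants theorem \cite[Theorem 4.3.7]{Ran} in $\Pi\setminus[-\ell/2,\ell/2]$. It provides $\kappa_1\in(0,1)$, depending only on $N$ and $\ell$, such that every holomorphic $\Phi$ on $\Pi$ bounded by $2M$ satisfies
\[
\|\Phi(\pm\ell)\|\leq(2M)^{1-\kappa_1}\sup_{-\ell/2\leq h\leq\ell/2}\|\Phi(h)\|^{\kappa_1}.
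\]
This holds for Banach-valued $\Phi$ as well, by composing with linear functionals. For $r\geq2\ell$, take $\Phi(h)=1_{G_{r-\ell/2}}U(h)$, restricted to $n<t<n+1$, with the norm $|\cdot|_n$. By \eqref{close}, $|\Phi(h)|_n\leq\beta(r)+Cm_n$ for $-\ell/2\leq h\leq\ell/2$. The two translates of $G_{r-\ell/2}$ by $\pm\ell$ cover $G_{r+\ell/2}$. Using \eqref{close} at $h=\pm\ell$, we obtain
\[
\beta(r+\ell/2)\leq C\big(\beta(r)+m_n\big)^{\kappa_1}.
\]
Now $G_r=\R^2$ for $r\geq d$. After at most $\lceil2d/\ell\rceil$ iterations we reach $|u|_n^{p+1}\leq Cm_n^{\kappa_2}$ for some $\kappa_2\in(0,1]$.

\emph{Step 5: conclusion.} Duhamel's formula for $S(t)$ gives
\[
\|u(L)\|_1\leq Ce^{-2\mu L}R+C\sum_{n<L}e^{-2\mu(L-n)}|u|_n^{p+1}\leq Cm_L^{\kappa_2},
\]
because $m_n^{\kappa_2}\leq e^{\mu(L-n)}m_L^{\kappa_2}$. This is the assertion, with $\kappa=\kappa_2\min(\mu,1/2)$.
\end{proof}

For the fixed feedback we use instead the sign of $u^{p+1}$, as in \cite{Mam,GGM}. Those papers test the equation against functions $e^xg(y)$, which for $\gamma=1$ limits the height of the undamped region. A polynomial test function removes this limit.

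\begin{proposition}\label{moment}
Consider \eqref{F} with {\rm(H2)} and $p\in\{1,3\}$. If $\|u_0\|_1\leq R$, then
\[
\int_1^2\|u(t)\|^2dt\leq C_R\big(E(0)-E(3)\big)^{1/(p+1)}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal L=\partial_t\partial_x(1-\partial_x^2)+\partial_x^2+\gamma\partial_y^2$, which is formally self-adjoint. Applying $\mathcal L$ to \eqref{duhamel} gives
\begin{equation}\label{weak}
\int_0^3\!\!\int_{\R^2}\Big(u\,\mathcal L\psi+\frac{u^{p+1}}{p+1}\psi_{xx}-au\psi_x\Big)=0,\qquad\psi\in C_c^\infty(\R^2\times(0,3)).
\end{equation}
Take $0\leq\theta\in C_c^\infty(0,3)$ with $\theta=1$ on $[1,2]$, and put
\[
\Psi=\theta(t)(x^2-\gamma y^2)-\gamma\theta'(t)\,xy^2+\tfrac1{12}\theta''(t)\,y^4 .
\]
The operator $\mathcal L$ maps the three terms to $2x\theta'$, $-2x\theta'-\gamma y^2\theta''$ and $\gamma y^2\theta''$. Thus $\mathcal L\Psi=0$, while $\Psi_{xx}=2\theta$.

Let $\omega$ be a disc outside which $a\geq\lambda_0$, and let $\chi\in C_c^\infty(\R^2)$ equal $1$ on $\omega$. With $\psi=\chi\Psi$ and $\Delta=E(0)-E(3)$, identity \eqref{weak} gives
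\[
\int_1^2\!\!\int_\omega u^{p+1}\leq C\int_0^3\!\!\int_{\operatorname{supp}\chi\setminus\omega}\big(|u|+|u|^{p+1}\big)
\leq C\Delta^{1/2}\big(1+\|u\|^p_{L^{2p}(\R^2\times(0,3))}\big).
\]
The last norm is at most $C_R$ by \eqref{Xbound}, since $(\infty,2)$ and $(6,6)$ are admissible. By H\"older's inequality, $\int_1^2\int_\omega u^2\leq C_R\Delta^{1/(p+1)}$. Finally, $\int_1^2\int_{\R^2\setminus\omega}u^2\leq\Delta/\lambda_0$ and $\Delta\leq R^2/2$.
\end{proof}

\section{Global Uniform Stabilization}\label{stab}

We first treat small data, which determine the decay rate.

\begin{proposition}[Local Uniform Stabilization]\label{local}
Under the assumptions of Theorem \ref{thB}(i), there are $\delta,\nu>0$ such that $E(t)\leq4e^{-\nu t}E(0)$ for all $t\geq0$ whenever $\|u_0\|_1\leq\delta$.
\end{proposition}

\begin{proof}
By Proposition \ref{lin}, there is $T$ such that $S(T)$ has norm at most $1/4$. For $\|u_0\|_1\leq1$, Duhamel's formula, \eqref{nl} and \eqref{Xbound} give
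\[
\|u(T)\|_1\leq\tfrac14\|u_0\|_1+\|\cN(u)\|_{L^1(0,T;H^1_x)}\leq\tfrac14\|u_0\|_1+C\|u_0\|_1^{p+1}.
\]
So $E(T)\leq E(0)/4$ if $\delta$ is small. Iterating and using the monotonicity of $E$, we get the claim with $\nu=T^{-1}\log4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thB}(i)}]
Let $\delta,\nu$ be as above and fix $R$. By Proposition \ref{ucp}, there are an integer $L$ and a number $\Delta_0>0$, depending only on $R$, such that for $\|u_0\|_1\leq R$
\[
E(0)-E(L)\leq\Delta_0\quad\Longrightarrow\quad\|u(L)\|_1\leq\delta .
\]
The equation is autonomous in the moving frame and $\|u(t)\|_1\leq R$, so the same implication holds on each interval $[kL,(k+1)L]$. At most $R^2/(2\Delta_0)$ of these intervals can dissipate more than $\Delta_0$. Hence $\|u(T_R)\|_1\leq\delta$ for $T_R=L(1+R^2/(2\Delta_0))$. Proposition \ref{local}, applied from time $T_R$, gives \eqref{expo} with $C_R=4e^{\nu T_R}$. The rate $\nu$ does not depend on $R$.
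\end{proof}

\section{Decay under Fixed Damping}\label{fixed}

In this section the feedback is \eqref{F}. We use the norms
\begin{align*}
\|z\|_{Y^r(t_0)}&=\|z\|_{L^\infty(t_0,\infty;H^r_x)}+\|z\|_{L^2(t_0,\infty;H^{r-1}_x)},\qquad Y^r=Y^r(0),\\
\|z\|_{W}&=\|z\|_{L^2(0,\infty;L^\infty)}+\|z\|_{L^4(0,\infty;L^\infty)}.
\end{align*}

\begin{lemma}\label{higher}
Under the assumptions of Theorem \ref{thC}(i),
\[
\|S(\cdot)f\|_{Y^r}\leq C\|f\|_r\quad(1\leq r\leq m+1),\qquad\|S(\cdot)f\|_W\leq C\|f\|_{s_0}.
\]
\end{lemma}

\begin{proof}
Let $z=S(\cdot)f$. Multiplication by $a$ is bounded on $H^r_x$ for $0\leq r\leq m$, so $S(t)$ preserves $H^{k+1}_x$ for $0\leq k\leq m$. The function $\partial_x^kz$ solves the equation of Proposition \ref{lin} with datum $\partial_x^kf$ and source $F=-[\partial_x^k,a]z$. For $k\geq1$ we have $\|F\|\leq C\|z\|_{k-1}$. Induction on $k$ gives the first estimate for integer $r$, and interpolation gives it for all $r$.

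For the second we use time intervals whose length depends on the frequency, a device taken from \cite{KT}. Let $I$ have length $N^2$, and choose $t_0\in I$ with $\|P_Nz(t_0)\|\leq N^{-1}\|P_Nz\|_{L^2(I;L^2)}$. The source $-\Lambda^{-2}(az)$ satisfies
\[
\|P_N\Lambda^{-2}(az)\|_{L^1(I;L^2)}\leq CN^{-1}\|P_N(az)\|_{L^2(I;L^2)}.
\]
Lemma \ref{strich} with the pair $(4,\infty)$ then gives, for $q\in\{2,4\}$,
\begin{align*}
\|P_Nz\|_{L^q(I;L^\infty)}&\leq N^{1/2}\|P_Nz\|_{L^4(I;L^\infty)}\\
&\leq CN^{3/4}\big(\|P_Nz\|_{L^2(I;L^2)}+\|P_N(az)\|_{L^2(I;L^2)}\big).
\end{align*}
Sum over a partition of $(0,\infty)$ into such intervals, using $\ell^2\subset\ell^q$, and then sum over $N$. Since $s_0-1>3/4$, we get $\|z\|_W\leq C\|z\|_{L^2H^{s_0-1}_x}\leq C\|f\|_{s_0}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thC}(i)}]
We apply, for each $y$, the product estimate $\|g^{p+1}\|_{H^k(\R)}\leq C\|g\|_{L^\infty}^p\|g\|_{H^k(\R)}$, valid for real $k\geq0$ \cite[Lemma A.8]{Tao}. For $r\geq1$ it gives the first of the inequalities
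\begin{equation}\label{tame}
\begin{aligned}
\|\cN(u)\|_{L^1(t_0,\infty;H^r_x)}&\leq C\|u\|_W^p\|u\|_{Y^r(t_0)},\\
\|\cN(u)-\cN(v)\|_{L^1(0,\infty;H^1_x)}&\leq C(\|u\|_W+\|v\|_W)^p\|u-v\|_{Y^1},
\end{aligned}
\end{equation}
and the second follows from H\"older's inequality. In both, when $p=1$ the two factors are placed in $L^2$ in time. When $p=2,3$ we place $p$ factors in $L^pL^\infty$ and the last one in $L^\infty$ in time.

By Lemma \ref{higher}, Minkowski's inequality and \eqref{tame}, the map
\[
u\longmapsto S(t)u_0-\int_0^tS(t-t')\cN(u(t'))\,dt'
\]
preserves the set of real $u$ with $\|u\|_W+\|u\|_{Y^{s_0}}\leq A\delta$ and $\|u\|_{Y^s}\leq A\|u_0\|_s$, provided $A$ is large and then $\delta$ is small. On this set it is a contraction for the norm of $Y^1$, and the set is closed in $Y^1$ by Fatou's lemma. The fixed point has $\cN(u)\in L^1H^1_x$, so it belongs to every $\cX_T$ and is the solution of Theorem \ref{gwp}. For two such solutions,
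\begin{equation}\label{lip}
\|u-v\|_{Y^1}\leq C\|u_0-v_0\|_1 .
\end{equation}

Let $r$ range over the finite set $\{s,s-1,\dots,r_*\}$, where $r_*\in[1,2)$. Write Duhamel's formula from time $t_0$, and absorb the nonlinear term by \eqref{tame}, reducing $\delta$ if necessary. This gives
\begin{equation}\label{hier}
\|u\|_{Y^r(t_0)}\leq C\|u(t_0)\|_r\qquad\text{for all }t_0\geq0 .
\end{equation}
If $r\geq2$, we use \eqref{hier} first for $r-1$ and then for $r$ to obtain
\[
t\|u(t)\|_{r-1}^2\leq C\int_{t/2}^t\|u(t')\|_{r-1}^2\,dt'\leq C\|u(t/2)\|_r^2 .
\]
Hence $\|u(t)\|_{r_*}^2\leq Ct^{r_*-s}\|u_0\|_s^2$. By \eqref{hier} with $r=r_*$, there is $t_1\in[t/2,t]$ such that
\[
t\|u(t_1)\|_{r_*-1}^2+\|u(t_1)\|_{r_*}^2\leq C\|u(t/2)\|_{r_*}^2 .
\]
Interpolating between these two norms, we conclude that
\[
E(t)\leq E(t_1)\leq Ct^{1-r_*}\|u(t/2)\|_{r_*}^2\leq Ct^{1-s}\|u_0\|_s^2 .
\]
For $t\leq1$ it suffices to use $E(t)\leq E(0)$.
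\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thC}(iii)}]
Put $\Delta_n=E(n)-E(n+3)$, so that $\sum_n\Delta_n\leq3E(0)$. Proposition \ref{moment} gives
\[
\int_{n+1}^{n+2}\|u(t)\|^2dt\leq C_R\Delta_n^{1/(p+1)}.
\]
Summing over $n<T$ and using H\"older's inequality proves the averaged bound.

By \eqref{duhamel}, \eqref{Xbound} and \eqref{nl}, we have $\big|\|u(t)\|-\|u(t')\|\big|\leq C_R|t-t'|^{1-p/4}$ for $|t-t'|\leq1$. Since $\Delta_n\to0$, this uniform continuity forces $\|u(t)\|\to0$. Interpolation with the energy bound gives $\|u(t)\|_r\to0$ for $r<1$.

Finally, suppose that $\|u(t_n)\|_s$ is bounded along a sequence $t_n\to\infty$, and take $s_0\in(7/4,s)$. By interpolation $\|u(t_n)\|_{s_0}\to0$, so part (i) applies from some time $t_n$ on.
\end{proof}

\section{Lower Bounds}\label{lower}

We work in the original frame and test the solution against an undamped linear wave. Let $g$ be a real Schwartz function and $w(t)=K_tg$. By \eqref{duhamel},
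\begin{equation}\label{dual}
\langle u(T),w(T)\rangle_1=\langle u_0,g\rangle_1-\int_0^T\!\!\int_{\R^2}\Big(b_0uw+b_1u_xw_x-\frac{u^{p+1}}{p+1}w_x\Big).
\end{equation}
If $\|u_0\|_1\leq R$, then \eqref{Xbound} gives $\int_0^T\!\int|u|^{p+1}\leq C(R,T)\|u_0\|_1^{p+1}$. Taking $u_0=g\neq0$, and using the Cauchy-Schwarz inequality and \eqref{energy}, we obtain
\begin{equation}\label{low}
\frac{\|u(T)\|_1}{\|g\|_1}\geq1-\frac{Q^{1/2}}{\|g\|_1}-C(R,T)\|g\|_1^{p-1}\|w_x\|_{L^\infty},
\end{equation}
where $Q=\int_0^T\!\int_{\R^2}(b_0w^2+b_1w_x^2)$.

For real $N\geq1$ and $0<\eps\leq1$, call a nonzero $g\in\mathcal S_0$ an $(N,\eps)$-\emph{packet} if $\widehat g$ is supported in $\{N\leq|\xi|\leq N+\eps,\ |\eta|\leq\eps\}$. This set has measure $4\eps^2$, so
\begin{equation}\label{packet}
\|w(t)\|\leq N^{-1}\|g\|_1,\qquad\|w_x\|_{L^\infty}\leq C\eps\|g\|_1,\qquad\|g\|_{X^s}\leq CN^{s-1}\|g\|_1 .
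\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thA}}]
If $u_0=g$ is an $(N,\eps)$-packet with $\|g\|_1\leq R$, then \eqref{low} and \eqref{packet} give
\[
\frac{\|u(T)\|_1}{\|g\|_1}\geq1-\frac{(T\|b_0\|_{L^\infty})^{1/2}}N-C(R,T)\,\eps .
\]
To prove \eqref{A1}, normalize $\|g\|_1=R$ and let $N\to\infty$ and $\eps\to0$. To prove \eqref{A2}, normalize $\|g\|_{X^s}=R$, take $N=1+4(T\|b_0\|_{L^\infty})^{1/2}$, and take $\eps$ small. Then $\|u(T)\|_1\geq\frac12\|g\|_1\geq C^{-1}RN^{1-s}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thB}(ii)}]
Let $\varphi\neq0$ be a real test function supported in an open set where $a=0$. Since $c\gamma\leq0$, there is $k\geq0$ with $c=-3\gamma k^2$. Put $\zeta_N=(N,kN^2)$ and
\[
g_N=N^{-1}\varphi(x,y)\cos(Nx+kN^2y).
\]
As $N\to\infty$, we have $\|g_N\|\to0$ and $\|g_N\|_1^2\to\frac12\|\varphi\|^2$. Moreover $\|\partial_xK_tg_N\|_{L^\infty}\leq C\|\xi\widehat{g_N}\|_{L^1}\leq C$.

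By \eqref{Omega}, $\nabla\Omega(\zeta_N+\cdot)\to(c,0)$ locally uniformly. Hence $\Omega(\zeta_N+(\xi,\eta))-\Omega(\zeta_N)\to c\xi$ pointwise. Dominated convergence in the Fourier variables gives
\[
\partial_xK_tg_N=-\varphi(x-ct,y)\sin\big(Nx+kN^2y-t\Omega(\zeta_N)\big)+o(1)
\]
in $L^2(\R^2\times(0,T))$. The main term is supported where $a(x-ct,y)=0$. So for $g=\eps g_N$, with $\eps$ small and fixed, we have $Q\to0$. By \eqref{low},
\[
\liminf_{N\to\infty}\frac{\|u(T)\|_1}{\|u_0\|_1}\geq1-C(R,T,\varphi)\,\eps^p .
\]
Letting $\eps\to0$ ends the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thC}(ii)}]
Suppose that the assertion fails. Then some closed ball of $X^s$, centered at $0$ and of radius at most $\delta$, is the union of its closed subsets
\[
\mathcal F_M=\{u_0:\ E(t)\leq M\rho(t)t^{1-s}\text{ for all }t\geq M\},\qquad M=1,2,\dots
\]
By Baire's theorem, some $\mathcal F_M$ contains a closed ball of $X^s$, with center $v_0$ and radius $\beta>0$.

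Fix $T\geq M$, and let $g$ be an $(N,\eps)$-packet with $\|g\|_{X^s}=\beta$. Let $u$ and $v$ be the solutions with data $v_0+g$ and $v_0$. Subtract the identities \eqref{dual} for $u$ and $v$. By \eqref{lip}, $\|u-v\|_{L^2L^2}\leq C\|g\|_1$, and with \eqref{packet} we find
\[
\|u(T)-v(T)\|_1\geq\big(1-C_1T^{1/2}N^{-1}\big)\|g\|_1-C(T)\,\eps ,
\]
where $C_1\geq1$ does not depend on $T$. Choose $N=4C_1T^{1/2}$. Since $\|g\|_1\geq C^{-1}\beta N^{1-s}$, taking $\eps$ small gives $\|u(T)-v(T)\|_1^2\geq C^{-1}\beta^2T^{1-s}$. Both data belong to $\mathcal F_M$, so the left side is at most $8M\rho(T)T^{1-s}$. This is a contradiction for large $T$.
\end{proof}

\section{Further Comments}\label{comments}

Short waves account for the difference between the two feedbacks. The term $au$ damps a wave of frequency $N$ in $x$ only on the time scale $N^2$, which produces the rate $t^{1-s}$. The term $(au_x)_x$ removes this loss, but short waves can travel along the $x$-axis at any speed $c$ with $c\gamma\leq0$ and so remain in an undamped region. We close with three questions.

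\begin{enumerate}
\item[$(\mathcal A)$] \emph{Large data under fixed damping.} We do not know whether $E(t)\to0$ for all data under \eqref{F}. For $p=1,3$, under (H2) and with $a_x$ bounded, Theorem \ref{thC}(iii) shows that either $E(t)=O(1/t)$ or $\|u(t)\|_2\to\infty$. The question has a critical character. Without the terms $u_t$ and $au$, the equation is invariant under $u\mapsto u(\lambda x,\lambda y,t/\lambda)$, and this scaling preserves $\|u_x\|$. For $p=2$, even the decay in $L^2$ of large solutions is left open.

\item[$(\mathcal B)$] \emph{Higher powers.} The restriction $p\leq3$ enters through the inequality $5p<4(p+1)$, which is used in Theorem \ref{gwp} and in \eqref{gain}. It would be interesting to know whether Theorem \ref{thB}(i) holds in the borderline case $p=4$.

\item[$(\mathcal C)$] \emph{Horizontal strips.} If $a$ vanishes on a horizontal strip, the feedback \eqref{M} fails to stabilize exponentially for every $c$. This follows from the proof of Theorem \ref{thB}(ii) with $k=0$ and $\varphi$ supported in the strip, since these waves stay at rest. The optimal decay rates for regular data in this geometry remain to be found.
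\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BLT} J. L. Bona, Y. Liu and M. M. Tom, The Cauchy problem and stability of solitary-wave solutions for RLW-KP-type equations, J. Differential Equations 185 (2002), 437--482.

\bibitem{CGN} R. de A. Capistrano-Filho, V. H. Gonzalez Martinez and A. C. do Nascimento, Unique continuation for the periodic Benjamin-Bona-Mahony equation, arXiv:2609.36204 (2026).

\bibitem{CS} F. W. Chaves-Silva and D. A. Souza, On the controllability of some equations of Sobolev-Galpern type, arXiv:1807.04695 (2018).

\bibitem{GGM} F. A. Gallego, V. H. Gonzalez Martinez and J. C. Mu\~noz Grajales, Global stabilization for the BBM-KP equations on $\R^2$, arXiv:2410.01998 (2024).

\bibitem{Gre} W. Green, On the energy decay rate of the fractional wave equation on $\R$ with relatively dense damping, Proc. Amer. Math. Soc. 148 (2020), 4745--4753.

\bibitem{HR} J. K. Hale and G. Raugel, Regularity, determining modes and Galerkin methods, J. Math. Pures Appl. 82 (2003), 1075--1136.

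\bibitem{JL} R. Joly and C. Laurent, Stabilization for the semilinear wave equation with geometric control condition, Anal. PDE 6 (2013), 1089--1119.

\bibitem{Kat} T. Kato, Wave operators and similarity for some non-selfadjoint operators, Math. Ann. 162 (1966), 258--279.

\bibitem{KT} H. Koch and N. Tzvetkov, On the local well-posedness of the Benjamin-Ono equation in $H^s(\R)$, Int. Math. Res. Not. (2003), 1449--1464.

\bibitem{Kov} O. Kovrijkine, Some results related to the Logvinenko-Sereda theorem, Proc. Amer. Math. Soc. 129 (2001), 3037--3047.

\bibitem{Mam} Y. Mammeri, Unique continuation property for the KP-BBM-II equation, Differential Integral Equations 22 (2009), 393--399.

\bibitem{Mic} S. Micu, On the controllability of the linearized Benjamin-Bona-Mahony equation, SIAM J. Control Optim. 39 (2001), 1677--1696.

\bibitem{Ran} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

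\bibitem{RZ} L. Rosier and B.-Y. Zhang, Unique continuation property and control for the Benjamin-Bona-Mahony equation on a periodic domain, J. Differential Equations 254 (2013), 141--178.

\bibitem{ST} J.-C. Saut and N. Tzvetkov, Global well-posedness for the KP-BBM equations, Appl. Math. Res. Express (2004), 1--16.

\bibitem{Tao} T. Tao, Nonlinear Dispersive Equations: Local and Global Analysis, CBMS Regional Conference Series in Mathematics 106, American Mathematical Society, 2006.

\bibitem{WZ} M. Wang and D. Zhou, Exponential decay for the linear KdV with a rough localized damping, Appl. Math. Lett. 120 (2021), 107264.

\end{thebibliography}
\end{document}
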